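\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ad}{\mathcal{H}}
\newcommand{\Hr}{\mathcal{H}^{\mathit{reach}}}
\newcommand{\Hf}{\mathcal{H}^{\mathit{full}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Qu}{\mathbb{Q}}
\newcommand{\low}{\mathit{low}}
\newcommand{\high}{\mathit{high}}
\newcommand{\none}{\mathit{none}}
\newcommand{\win}{s_{\mathit{win}}}
\newcommand{\lose}{s_{\mathit{lose}}}
\newcommand{\sel}{\mathit{sel}}

\title{A Complete Two-Agent Planning Encoding for HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
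HyperLTL relates several executions of a system through path quantifiers.
Beutner and Finkbeiner translate the verification of formulas with a reachability or safety body into non-deterministic multi-agent planning.
Their translation is sound, but a true formula can yield an unsolvable planning problem.
We give an encoding with two agents and a plain reachability goal that is sound and complete for every HyperLTL formula on every finite-state system: the formula holds if and only if there is a strong cyclic plan, and this plan can be chosen finite-state.
The encoding is the product of the system copies, an automaton for the body, and a finite \emph{adapter} that depends only on the quantifier prefix and the branching degree.
With these two fixed, completeness costs a constant factor in the number of states.
For reachability bodies, a variant is sound and complete with strong plans.
Two agents are optimal for such products, provided that agents observe when the system moves.
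No adapter with one agent, or with any number of hierarchically informed agents, is sound and complete, even for one fixed $\forall\exists$ formula.
\end{abstract}

\section{Introduction}

A plan can serve as a proof that a system meets its specification.
We show that every true HyperLTL property of a finite-state system has such a proof, in a planning problem that can be written down without analyzing the system.

\paragraph{HyperLTL and Its Witnesses.}
HyperLTL \cite{Clarkson14} places path quantifiers in front of an LTL body.
The witness for an existential quantifier may depend on the whole of the earlier paths.
For instance, in
\begin{equation}\label{eq:rec}
\forall\pi_1.\,\exists\pi_2.\ (\mathsf{X}\,a_{\pi_2})\leftrightarrow(\mathsf{G}\mathsf{F}\,a_{\pi_1})\tag{REC}
\end{equation}
no finite prefix of $\pi_1$ need determine the right first step of $\pi_2$.

\paragraph{Verification as Planning.}
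Beutner and Finkbeiner \cite{BF24} assign an agent to each existential path and let it build that path step by step.
Their main theorem states that, for a reachability body, a strong plan implies $\T\models\varphi$.
A second theorem treats safety bodies with strong cyclic plans.
The converses fail because the agents cannot see the future.
Winter and Zimmermann \cite{WZ25} obtain a complete game for all quantifier prefixes by adding prophecies.
Their game has one player per existential variable and an $\omega$-regular objective.
Its prophecies are computed from the system by repeated complementation, and the bound on their number is a tower of exponentials whose height grows with the alternation depth.

\paragraph{Our Results.}
We replace the prophecies by an \emph{adapter}, a finite planning problem that steers the system copies but never reads them.
\begin{enumerate}
\item For reachability bodies, there is a two-agent adapter for which a strong plan exists \emph{if and only if} $\T\models\varphi$ (Theorem~\ref{th:reach}).
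\item For arbitrary bodies, there is a two-agent adapter for which a strong cyclic plan exists \emph{if and only if} $\T\models\varphi$. Finite-state plans suffice (Theorem~\ref{th:full}, our main result).
\item Neither is possible for an adapter with hierarchical information, and so neither is possible with one agent (Theorem~\ref{th:lower}). Adapters may pause the system, but the agents must observe the pauses.
\end{enumerate}
Both adapters depend only on the quantifier prefix and the number of directions of the system.
When these are fixed, our encodings are larger than the incomplete ones of \cite{BF24} by a constant factor.
The cost of model checking moves from the encoding into the plan, and we do not claim a faster algorithm.

\section{High-Level Overview}

\paragraph{Vetoes Instead of Choices.}
In our encoding, non-determinism generates \emph{all} paths.
An agent watches them and may, at any later time, veto an existential path as lexicographically too \emph{low} or too \emph{high}.
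It owes nothing on a vetoed path, so hindsight can take the place of foresight.
We must only ensure that some path escapes every veto.
Three rules suffice: the least path is never too high, the greatest is never too low, and a path that is too low is never directly followed by one that is too high.
An unvetoed path then exists by the discrete intermediate value theorem.

\paragraph{Ranks.}
For \eqref{eq:rec}, even hindsight is not enough.
The agent therefore defines a chain of events $e^0,e^1,\ldots$, where $e^0$ never occurs and some later event occurs infinitely often.
On every input there is then a \emph{rank} $r$ such that $e^r$ occurs infinitely often, while $e^{r-1}$ stops before some \emph{mark} $m$.
Non-determinism supplies $r$ and $m$ as the times of two pulses, so a fixed alphabet carries unbounded numbers.
For a suitable chain, a correct pair $(r,m)$ is all the agent needs to know about the infinite future.

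\paragraph{Two Agents.}
Each rule compares the agent's behavior on at most two inputs: neighboring paths, neighboring ranks, or inputs that differ only in later quantifiers.
A finite automaton can check such a comparison.
We run a second agent on a second input and require both agents to use the same policy.

\section{Related Work}

\paragraph{HyperLTL Verification.}
Strategies for existential paths go back to Coenen et al.\ \cite{Coenen19}.
Prophecies \cite{AL91} make their game complete for $\forall^*\exists^*$ formulas \cite{BF22}.
The encoding of \cite{BF24} was extended to parity games with hierarchical information, which are complete for $\exists^*\forall^*$ formulas \cite{BF25}.
The closest result to ours is the complete game of \cite{WZ25}.
Prophecy games have since been applied to context-free hyperproperties \cite{KWZ26}.
The complete prophecies of \cite{BF22,WZ25} are derived from the system and the body, whereas our adapters depend on neither.
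The finite unrolling behind Theorem~\ref{th:reach} is the one used in bounded model checking \cite{HSB21}.

\paragraph{Games and Automata.}
Games of two cooperating agents with incomparable information are undecidable in general \cite{PR79,PR90}.
Such agents could simulate a model checker on a description of $\T$, so the bare existence of a complete two-agent encoding is no surprise.
Our contribution is its form: a fixed adapter runs in lockstep with the system and never receives such a description.
Checking one agent against another is familiar from two-prover proofs \cite{FS92}.
Stating information constraints over two runs is familiar from HyperLTL synthesis \cite{FHLST18}.
Our veto lemma is Sperner's lemma in dimension one.
The completeness proof uses Colcombet's forward Ramsey splits \cite{Col07}, a blockwise choice of witnesses as in delay games \cite{KZ16}, and the counting argument of bounded synthesis \cite{FS13}.

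\section{Preliminaries}

Positions in words start at $0$, and $u[s,t]$ and $u[s,t)$ denote factors.
Words of equal length are ordered lexicographically.
A binary sequence \emph{recurs} if it contains infinitely many $1$s.

\subsection{Non-Deterministic Planning}

A QDec-POMDP \cite{BSZ13} consists of finitely many agents, a finite state set $S$ with initial states and goal states, and a transition function $\delta$ that maps a state and a joint action to a non-empty set of states.
Agent $i$ has a finite action set $A_i$ and an observation function $\omega_i:S\to\Omega_i$.
The problem is \emph{hierarchical} if the agents can be numbered so that each $\omega_i$ is a function of $\omega_{i+1}$.

A policy for agent $i$ is a map $f_i:\Omega_i^+\to A_i$.
It is \emph{finite-state} if a Mealy machine computes it.
A finite path from an initial state is \emph{compatible} with a joint policy if each step follows $\delta$ under the actions that the policies select.
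A joint policy is a \emph{strong plan} if, for some bound, all compatible paths of at least that length visit a goal.
It is a \emph{strong cyclic plan} if every compatible path is a prefix of a compatible path that visits a goal \cite{CPRT03,BF24}.

\subsection{Transition Systems and HyperLTL}

As in \cite{BF24}, a system $\T=(L,l_{\mathit{init}},\D,\kappa,\ell)$ has a finite set $L$ of locations, directions $\D=\{0,\ldots,|\D|-1\}$, a transition function $\kappa:L\times\D\to L$, and a labeling $\ell:L\to2^{\mathit{AP}}$.
Its paths are those generated from $l_{\mathit{init}}$ by the sequences in $\D^\omega$.
A HyperLTL formula is $\varphi=\Qu_1\pi_1\ldots\Qu_n\pi_n.\,\psi$, where $\Qu_j\in\{\forall,\exists\}$ ranges over paths and $\psi$ is an LTL formula over atoms $a_{\pi_j}$.

\paragraph{Automata.}
We represent $\psi$ by a B\"uchi automaton with binary choice $\A=(Q,q_0,\varrho,F)$, where
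$\varrho:Q\times2^{\mathit{AP}\times\{\pi_1,\ldots,\pi_n\}}\times\{0,1\}\to Q$.
It accepts a word if some sequence of choices yields infinitely many visits to $F$.
Every body has such an automaton.
Run a deterministic parity automaton for $\psi$, and use the choice bit to commit, once, to the current priority if it is even.
From then on that priority is accepting, and a smaller one leads to a rejecting sink.

For the two fragments of \cite{BF24}, their deterministic automata can be used directly.
For a safety body, make the bad states absorbing and let $F$ be their complement.
For a \emph{temporal reachability formula}, we assume that $\A$ ignores the choice bit and never leaves $F$.

\paragraph{Configurations.}
A \emph{configuration} is a tuple $\langle l_1,\ldots,l_n,q\rangle$, initially $\langle l_{\mathit{init}},\ldots,l_{\mathit{init}},q_0\rangle$.
A \emph{move} $(d_1,\ldots,d_{n+1})\in\D^n\times\{0,1\}$ takes it to
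\[
\big\langle\kappa(l_1,d_1),\ldots,\kappa(l_n,d_n),\ \varrho\big(q,\{(a,\pi_j)\mid a\in\ell(l_j)\},d_{n+1}\big)\big\rangle .
\]
We write $q(t)$ for the automaton state after $t$ moves.

We treat the choices of $\A$ as one more existential quantifier, and add a dummy quantifier after it.
This gives \emph{levels} $1,\ldots,n+2$ with $\Qu_{n+1}=\Qu_{n+2}=\exists$.
Their alphabets are $\D_j=\D$ for $j\le n$, $\D_{n+1}=\{0,1\}$, and $\D_{n+2}=\{0\}$.
Let $W_{n+2}$ be the set of tuples of sequences $d_j\in\D_j^\omega$ for which $q(t)\in F$ infinitely often, and let
\[
W_{j-1}:=\{(d_1,\ldots,d_{j-1})\mid \Qu_j\,d_j\in\D_j^\omega.\ (d_1,\ldots,d_j)\in W_j\}.
\]
Then $\T\models\varphi$ iff $W_0$ contains the empty tuple.
We use B\"uchi's theorem \cite{Buchi62} that the $\omega$-regular languages are those definable in monadic second-order logic (MSO).
In particular, every $W_j$ is $\omega$-regular.

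\section{Complete Verification via Planning}

\subsection{Adapters}

\begin{definition}\label{def:adapter}
An \emph{adapter} is a QDec-POMDP $\Ad$ in which each pair of a state and a joint action is labeled either with \emph{wait}, or with a move and a bit called the \emph{claim}.
Each agent's observation of the successor state must determine whether the label was \emph{wait}.

The product $\Ad\otimes(\T,\A)$ pairs a configuration, starting with the initial one, with a state of $\Ad$.
Its actions, observations and goals are those of $\Ad$.
Each step follows $\Ad$ and applies the move, if there is one, to the configuration.
A claim $1$ is \emph{false} if $q\notin F$ before the move.
A step with a false claim leads instead to an additional non-goal sink.
\end{definition}

Thus a joint policy is a strong (cyclic) plan for the product iff it is one for $\Ad$ and makes no false claim in a step taken from a goal-free compatible path.

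The safety encoding of \cite{BF24} has this form once its agents are shown directions in place of locations: it claims in every step.
For their reachability encoding, add a blind agent that announces when to claim and stop.
Both adapters are hierarchical.
Our adapters never wait; we allow waiting to make the lower bound stronger.

\paragraph{Responders and Tests.}
An input alphabet $X$ is a product of an ordered list of \emph{tracks}.
An output alphabet $Y$ is a product of \emph{signals}.
Each signal has a \emph{scope}, which is an initial segment of the tracks.
One binary signal, the \emph{bell} $g_0$, has empty scope.
A \emph{responder} is a map $f:X^+\to Y$, and its signals at time $t$ on input $x$ are the components of $f(x[0,t])$.
A \emph{run} is an input together with its signals.

A \emph{test} is a non-deterministic finite automaton over $(X\times Y)^2$ that accepts \emph{forbidden} pairs of non-empty finite runs.
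A responder \emph{passes} if no pair of its runs is forbidden.
Several tests are combined by disjoint union.
We add a non-accepting idle state that can be entered from every state on every letter.

\begin{definition}\label{def:twin}
The \emph{twin construction} for a test has the states $\langle x,x',b\rangle$, where $x,x'\in X$ and $b$ is a test state, and two sinks $\win$ and $\lose$.
The goal is $\win$, and $\langle x,x',b\rangle$ is initial if $b$ is.
Agent~1 observes $x$, agent~2 observes $x'$, and both have action set $Y$.

Under the joint action $(y,y')$, the only successor is $\lose$ if $b$ has an accepting successor on $(x,y,x',y')$.
Otherwise the step is \emph{legal}, and its successors are all $\langle\hat x,\hat x',\hat b\rangle$ such that $\hat b$ is a successor of $b$ on that letter.
The move is read from the direction tracks of $x$.
The sinks have a fixed observation, a fixed move, and claim $0$.
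\end{definition}

\subsection{Encoding for Temporal Reachability}

The tracks are $d_1,\ldots,d_n$.
Besides the bell, each existential level $j\le n$ has a \emph{veto} signal $v_j\in\{\low,\none,\high\}$, whose scope ends with $d_j$.
We forbid the following pairs of runs, where primes refer to the second run.

\begin{description}
\item[Scope.] The inputs agree on the scope of some signal, but that signal differs in the last step.
\item[Ends.] The word $d_j$ is the least of its length and $v_j$ is $\high$ at some time, or it is the greatest and $v_j$ is $\low$ at some time.
\item[Neighbors.] The inputs agree on all tracks before $d_j$, the word $d_j'$ is the lexicographic successor of $d_j$, $v_j$ is $\low$ at some time, and $v_j'$ is $\high$ at some time.
\end{description}

Successive words have the form $u\,c\,(\max\D_j)^i$ and $u\,(c+1)\,0^i$.
Each test therefore needs only a constant number of states per level.

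\begin{definition}
$\Hr$ is the twin construction for these tests, except that a legal step in which agent~1 rings the bell has $\win$ as its only successor.
The claim is $1$ iff agent~1 rings the bell and all its vetoes in that step are $\none$.
The choice bit of every move is $0$.
\end{definition}

\begin{theorem}\label{th:reach}
Let $\varphi$ be a temporal reachability formula.
Then $\T\models\varphi$ if and only if $\Hr\otimes(\T,\A)$ has a strong plan.
\end{theorem}

\begin{proof}[Proof Sketch]
The tests leave an unvetoed word at every existential level, and these words are witnesses.
Conversely, by compactness a true formula is witnessed within a finite horizon.
The agents wait until that horizon and veto every deviation from a fixed family of Skolem functions.
Appendix~\ref{app:reach} gives the proof.
\end{proof}

\subsection{Encoding for Full HyperLTL}

We now use all $n+2$ levels, with the tracks ordered by level.
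A universal level $j$ has only the track $d_j$.
An existential level has three tracks, in the order $\alpha_j,\mu_j,d_j$, of which the first two are binary.
The \emph{rank} $r_j$ is the position of the first $1$ on $\alpha_j$, and the \emph{mark} $m_j$ is the position of the first $1$ on $\mu_j$.
A condition that mentions $r_j$ or $m_j$ requires it to be defined.

An existential level has three signals:
\begin{itemize}
\item a binary \emph{event} $e_j$, whose scope ends with $\alpha_j$;
\item the veto $v_j$, whose scope ends with $d_j$;
\item a binary \emph{guarantee} $g_j$, whose scope ends with $d_j$.
\end{itemize}
For a universal level, $g_j$ is another name for $g_{j-1}$.
The intention is that $g_j$ recurs only if $(d_1,\ldots,d_j)\in W_j$.
We keep \textbf{Scope}, \textbf{Ends} and \textbf{Neighbors}, and for each existential level we also forbid the following.

\begin{description}
\item[Bottom.] $r_j=0$, and $e_j(t)=1$ for some $t$.
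\item[Top.] $g_0(r_j)=1$, and $g_{j-1}(t)=1$ but $e_j(t)=0$ for some $t\ge r_j$.
\item[Progress.] The inputs agree on all tracks before $\alpha_j$, $r_j=r_j'+1$, and there are times $m_j\le s<t$ such that
\[
e_j(s)=e_j(t)=1,\quad v_j=\none\text{ on }[0,t],\quad e_j'=0\text{ on }[m_j,t],\quad g_j=0\text{ on }[s,t].
\]
\end{description}

These tests also need a constant number of states per level.
In particular, $r_j=r'_j+1$ only says that one pulse comes one step after the other.

\begin{definition}
$\Hf$ is the twin construction for these six tests, except that a legal step in which agent~1 rings the bell has $\win$ as an additional successor.
The claim is the signal $g_{n+2}$ of agent~1.
\end{definition}

\begin{theorem}\label{th:full}
For every finite-state system $\T$ and every HyperLTL formula $\varphi$, the following are equivalent:
\begin{enumerate}
\item $\T\models\varphi$;
\item $\Hf\otimes(\T,\A)$ has a strong cyclic plan;
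\item $\Hf\otimes(\T,\A)$ has a finite-state strong cyclic plan.
\end{enumerate}
The adapter $\Hf$ has two agents and depends only on $\Qu_1\ldots\Qu_n$ and $|\D|$.
\end{theorem}

\begin{proof}[Proof Sketch]
If $g_{j-1}$ recurs, the tests yield a rank, a mark and a sequence $d_j$ for which $g_j$ recurs.
The bell recurs and all claims are true, so soundness follows by induction on the levels.
For completeness, we design events such that a correct rank and mark make a witness depend continuously on the earlier tracks.
Every other sequence can then be vetoed after finitely many steps.
Appendix~\ref{app:full} gives the proof.
\end{proof}

\begin{example}
Consider \eqref{eq:rec} on the system where direction $d\in\{0,1\}$ always leads to location $l_d$, and $a$ holds only in $l_1$.
We describe level~2.
With rank $1$, the event is $d_1(t)=1$, and the agent vetoes $d_2(0)=0$ as too low.
With a rank of at least $2$, the event occurs in every step, and the agent vetoes $d_2(0)=1$ as too high.
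Events and vetoes begin once the rank is known.
After the mark, $g_2$ copies the event, unless there has been a veto or, since the mark, an event of the next lower rank.

If $d_1$ recurs, rank $1$ and $d_2(0)=1$ make $g_2$ recur.
If not, rank $2$, a mark after the last $1$, and $d_2(0)=0$ do so.
Whenever $g_2$ recurs, the body holds.
\end{example}

\subsection{Size and Factored Representation}

For both adapters $|X|=O((4|\D|)^n)$, and the tests have $O(n)$ states.
The product thus has
\[
|L|^n\cdot|Q|\cdot O\big(n\,(4|\D|)^{2n}\big)
\]
states, compared with $|L|^n\cdot|Q|$ in \cite{BF24}.
A factored state needs $O(n\log(2|\D|))$ additional Boolean fluents, and an action is a vector of $O(n)$ bits.
The system copies are unchanged, so they may be given symbolically.

\begin{remark}
By Lemma~\ref{lem:plans} below, a finite-state plan amounts to one Mealy machine with two separate obligations.
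It passes the tests and rings the bell infinitely often, which involves neither $\T$ nor $\psi$.
And it satisfies the invariant $g_{n+2}\to q\in F$ when run alongside the system copies.
Every true HyperLTL property of a finite-state system has a certificate of this form.
\end{remark}

\subsection{Single-Agent and Hierarchical Planning}

Classical, FOND and POND problems have one agent and are therefore hierarchical.
None of them can replace our adapters, even one tailored to the formula.
Let
\[
\varphi^*:=\forall\pi_1.\,\exists\pi_2.\ (a_{\pi_1}\leftrightarrow b_{\pi_2})\ \mathsf{U}\ c_{\pi_1},
\]
and let $\A^*$ be the usual three-state deterministic automaton for its body.

\begin{theorem}\label{th:lower}
Let $\Ad$ be a hierarchical adapter for $n=2$ and $\D=\{0,1\}$, with any number of agents.
There is a finite-state system $\T$ for which the equivalence
``$\T\models\varphi^*$ iff $\Ad\otimes(\T,\A^*)$ has a strong plan'' fails.
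The same holds for strong cyclic plans.
\end{theorem}

\begin{proof}[Proof Sketch]
We use a system in which the first $N$ directions of $\pi_2$ must predict the next $N$ directions of $\pi_1$.
After $N$ moves, the nested knowledge of the agents has one of a bounded number of types.
A plan can be modified to use one continuation per type, and it then never claims on some word $w$.
So it remains a plan when we change the system to make $w$ a counterexample.
Appendix~\ref{app:lower} gives the proof.
\end{proof}

\section{Conclusion}

Planning with two agents is sound and complete for HyperLTL on finite-state systems.
For a fixed prefix and branching degree, one finite adapter serves all systems and all bodies, and no hierarchical adapter can do the same.
We have not implemented the encoding.
Whether bounded-controller search finds small plans for practical instances remains to be studied.

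\appendix

\section{Correctness for Temporal Reachability}\label{app:reach}

The following lemma applies to both adapters.
Fix an existential level $j$ and the tracks before $d_j$.
A word $d_j$ is \emph{unvetoed} if $v_j=\none$ throughout.
By \textbf{Scope}, this does not depend on later tracks.

\begin{lemma}\label{lem:veto}
If a responder passes \textbf{Scope}, \textbf{Ends} and \textbf{Neighbors} on runs of length at most $t$, then some word of length $t$ is unvetoed.
If it passes them on all runs, then some infinite word is unvetoed.
\end{lemma}

\begin{proof}
Suppose that every word of length $t$ receives a veto.
By \textbf{Ends}, the least word receives $\low$ and the greatest does not.
Let $u$ be the greatest word that receives $\low$.
Its successor exists and must receive $\high$, which violates \textbf{Neighbors}.
Unvetoed words are closed under prefixes, so K\"onig's lemma gives the second statement.
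\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reach}]
For $N\in\mathbb N$, let $\Phi_N$ be the statement
\[
\Qu_1u_1\in\D^{N+1}\ldots\Qu_nu_n\in\D^{N+1}.\ q(N)\in F.
\]
We first show that $\T\models\varphi$ iff some $\Phi_N$ holds.
The conditions $q(N)\in F$ define an increasing sequence of clopen subsets of $(\D^\omega)^n$, and their union is the set defined by $\psi$.
Quantifying one coordinate gives another increasing sequence of clopen sets.
Quantification also commutes with the union: trivially for $\exists$, and by compactness of $\D^\omega$ for $\forall$.
Applying this $n$ times proves the equivalence.

\paragraph{Soundness.}
Let $(f_1,f_2)$ be a strong plan, so that $\lose$ is unreachable.
Suppose that $f_1$ rings the bell on no input before time $t$.
Then no pair of an $f_1$-run and an $f_2$-run of length at most $t+1$ is forbidden.
Otherwise, non-determinism could generate a shortest such pair, follow an accepting run of the test, and reach $\lose$.
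By \textbf{Scope}, $f_1=f_2$ on inputs of these lengths, and the bell at time $t$ does not depend on the input.

Since the goal is reached, there is a first time $N$ at which the bell rings.
It then rings on all inputs, and $f_1$ passes the tests up to length $N+1$.
For each existential $j$, Lemma~\ref{lem:veto} lets us choose an unvetoed $u_j\in\D^{N+1}$ as a function of $u_1,\ldots,u_{j-1}$.
On each resulting input the claim at time $N$ is $1$, so $q(N)\in F$.
Hence $\Phi_N$ holds.

\paragraph{Completeness.}
Let $\Phi_N$ hold, with Skolem functions $\xi_j:(\D^{N+1})^{j-1}\to\D^{N+1}$.
Both agents stay silent before time $N$ and ring the bell at time $N$.
At that time they set $v_j$ to $\low$, $\none$ or $\high$ according to whether $d_j$ is smaller than, equal to, or greater than $\xi_j(d_1,\ldots,d_{j-1})$.

\textbf{Scope} and \textbf{Ends} are clearly respected.
So is \textbf{Neighbors}, because no word lies strictly between two successive words.
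A claim is made only if all $d_j$ follow the Skolem functions, and then it is true.
Every path thus reaches $\win$ after $N+1$ steps.
\end{proof}

\section{Correctness for Full HyperLTL}\label{app:full}

Call a responder \emph{valid} if it passes the six tests, its bell recurs, and on every input $g_{n+2}(t)=1$ implies $q(t)\in F$.

\begin{lemma}\label{lem:plans}
If $(f_1,f_2)$ is a strong cyclic plan for $\Hf\otimes(\T,\A)$, then $f_1$ is valid.
If $f$ is valid, then $(f,f)$ is a strong cyclic plan.
\end{lemma}

\begin{proof}
Under a strong cyclic plan, $\lose$ is unreachable.
As above, no pair of an $f_1$-run and an $f_2$-run is then forbidden.
\textbf{Scope} on equal inputs gives $f_1=f_2$.
So $f_1$ passes the tests, and its bell is independent of the input.
Using the idle state, every finite input occurs on a goal-free compatible path.
Hence all claims are true.
These paths are arbitrarily long and $\win$ is entered only at a bell, so the bell recurs.

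Conversely, under $(f,f)$ every step is legal and every claim is true.
Every goal-free path can be extended to the next bell and then to $\win$.
\end{proof}

In Theorem~\ref{th:full}, the implication $3\Rightarrow2$ is trivial.
We prove $2\Rightarrow1$ in Section~\ref{app:sound} and $1\Rightarrow3$ in Section~\ref{app:complete}.
Both proofs concern the statement
\begin{equation}\label{eq:inv}
\text{on every input on which $g_j$ recurs, }(d_1,\ldots,d_j)\in W_j.\tag{$I_j$}
\end{equation}

\subsection{Soundness}\label{app:sound}

\begin{lemma}\label{lem:step}
Let $f$ be valid and let level $j$ be existential.
Fix infinite tracks for the earlier levels such that $g_{j-1}$ recurs.
Then $g_j$ recurs for some choice of $\alpha_j,\mu_j,d_j$.
\end{lemma}

\begin{proof}
Let $e^r$ be the signal $e_j$ when $\alpha_j$ has its only $1$ at position $r$.
By \textbf{Scope}, it does not depend on $\mu_j$ or on later tracks.
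By \textbf{Bottom}, $e^0$ does not recur.
Take any $B$ with $g_0(B)=1$.
By \textbf{Top}, $e^B$ recurs.
So there is an $r\ge1$ such that $e^r$ recurs and $e^{r-1}$ does not.

Choose this rank $r$, and a mark $m$ from which on $e^{r-1}$ is $0$.
By Lemma~\ref{lem:veto}, choose an unvetoed $d_j\in\D_j^\omega$.
Now pair this run with one that has the same earlier tracks and its only $\alpha_j$-pulse at $r-1$.
By \textbf{Progress}, $g_j$ is $1$ somewhere in $[s,t]$ whenever $m\le s<t$ and $e^r(s)=e^r(t)=1$.
Hence $g_j$ recurs.
\end{proof}

Let $f$ be valid.
We show $(I_j)$ by downward induction.
$(I_{n+2})$ holds because all claims are true.
Assume $(I_j)$, and take an input on which $g_{j-1}$ recurs.
This signal depends only on the levels below $j$.
If level $j$ is universal, then $g_j=g_{j-1}$ recurs for every $d_j$.
If it is existential, then $g_j$ recurs for some choice of its tracks by Lemma~\ref{lem:step}.
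In both cases $(I_j)$ gives $(d_1,\ldots,d_{j-1})\in W_{j-1}$.
Finally, $g_0$ recurs, so $(I_0)$ gives $\T\models\varphi$.

\subsection{Selecting Witnesses Continuously}

A \emph{coloring} is a map $\chi:\Sigma^*\to\{1,\ldots,K\}$ computed by a deterministic finite automaton.
The color of position $t$ in a word $z$ is $\chi(z[0,t))$.
We use the existence of forward Ramsey splits in the following form.

\begin{fact}[Colcombet \cite{Col07}]\label{fact:split}
For every morphism $\sigma$ from $\Sigma^+$ to a finite semigroup, there is a coloring with the following property.
Let $s<t$ and $s'<t'$ be positions of a word $z$ that all have the same color.
Suppose that no position between the least and the greatest of them has a smaller color.
Then $\sigma(z[s,t))\cdot\sigma(z[s',t'))=\sigma(z[s,t))$.
\end{fact}

Given a coloring and a relation $R\subseteq\Sigma^\omega\times\Gamma^\omega$, call $(z,k,m)$ \emph{stable} if $z$ is in the domain of $R$, all positions from $m$ on have color at least $k$, and infinitely many have color $k$.

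\begin{lemma}\label{lem:select}
For every $\omega$-regular $R$, there are a coloring and a map $\sel$ from stable triples to $\Gamma^\omega$ such that:
\begin{enumerate}
\item[(a)] $(z,\sel(z,k,m))\in R$;
\item[(b)] for each $k$, the graph of $(z,m)\mapsto\sel(z,k,m)$ is MSO-definable;
\item[(c)] for each stable $(z,k,m)$ and each $t$, there is a $t'$ such that every stable $(z',k,m)$ with $z'[0,t']=z[0,t']$ satisfies $\sel(z',k,m)[0,t]=\sel(z,k,m)[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a non-deterministic B\"uchi automaton for $R$ with initial state $p_0$, and order its states and $\Gamma$.
For $u\in\Sigma^+$, write $p\xrightarrow{u}p'$ if some run from $p$ to $p'$ reads $u$ together with some word over $\Gamma$.
Write $p\overset{u}{\Longrightarrow}p'$ if some such run enters an accepting state.
Let $\sigma(u)$ be this pair of relations.
Then $\sigma$ is a morphism into a finite semigroup, and we also label arrows with its values.
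Take the coloring from Fact~\ref{fact:split}.

Let $(z,k,m)$ be stable, and let $t_1<t_2<\cdots$ be the positions of color $k$ from $\max(m,1)$ on.
Put $\varepsilon_i:=\sigma(z[t_i,t_{i+1}))$.
By Fact~\ref{fact:split}, $\varepsilon_i\varepsilon_{i'}=\varepsilon_i$ for all $i,i'\ge1$.

\paragraph{Transferring a Loop.}
For all $i,i'\ge1$ we claim:
\begin{equation}\label{eq:transfer}
\text{if }p\overset{\varepsilon_i}{\Longrightarrow}p,\text{ then }p\overset{\varepsilon_i}{\Longrightarrow}p'\overset{\varepsilon_{i'}}{\Longrightarrow}p'\text{ for some }p'.
\end{equation}
Since $\varepsilon_i=\varepsilon_i\varepsilon_{i'}$, there is a $p'$ with $p\xrightarrow{\varepsilon_i}p'\xrightarrow{\varepsilon_{i'}}p$.
Prefixing the first arrow with the accepting loop at $p$ gives $p\overset{\varepsilon_i}{\Longrightarrow}p'$, because $\varepsilon_i\varepsilon_i=\varepsilon_i$.
Then $p'\xrightarrow{\varepsilon_{i'}}p\overset{\varepsilon_i}{\Longrightarrow}p'$ is an accepting loop with label $\varepsilon_{i'}\varepsilon_i=\varepsilon_{i'}$.

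\paragraph{The First State.}
As $z$ is in the domain of $R$, it has an accepting run with some word over $\Gamma$.
This run is in the same state $p$ at two times $t_i<t_{i'}$ and enters an accepting state in between.
Since $\varepsilon_i\cdots\varepsilon_{i'-1}=\varepsilon_i$, we have $p\overset{\varepsilon_i}{\Longrightarrow}p$.
By \eqref{eq:transfer}, there is a $p'$ with $p\overset{\varepsilon_i}{\Longrightarrow}p'\overset{\varepsilon_2}{\Longrightarrow}p'$.
It is reachable from $p_0$ under
\[
\sigma(z[0,t_1))\,\varepsilon_1\cdots\varepsilon_i=\sigma(z[0,t_1))\,\varepsilon_1=\sigma(z[0,t_2)).
\]

\paragraph{The Selection.}
We can therefore define $p_2,p_3,\ldots$ successively as the least states with
\[
p_0\xrightarrow{z[0,t_2)}p_2\overset{\varepsilon_2}{\Longrightarrow}p_2,
\qquad
p_i\overset{\varepsilon_i}{\Longrightarrow}p_{i+1}\overset{\varepsilon_{i+1}}{\Longrightarrow}p_{i+1}\quad(i\ge2),
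\]
where \eqref{eq:transfer} provides each $p_{i+1}$.
On $[0,t_2)$, let $\sel(z,k,m)$ be the least word over $\Gamma$ that witnesses the arrow from $p_0$ to $p_2$.
On $[t_i,t_{i+1})$ for $i\ge 2$, let it be the least word that witnesses the accepting arrow from $p_i$ to $p_{i+1}$ on $z[t_i,t_{i+1})$.

The concatenated run is accepting, which gives (a).
For (b), quantify over the labeling of the positions $t_i$ by the states $p_i$.
Colors, arrows on intervals and lexicographic minimality are all expressible in MSO.
For (c), note that for $i\ge 2$ the selection on $[0,t_i)$ is determined by $k$, $m$ and $z[0,t_{i+1})$.
\end{proof}

\subsection{Completeness}\label{app:complete}

Assume $\T\models\varphi$.
We define finite-state signals level by level and maintain $(I_j)$.
The bell is chosen last.
Until then we use the constant signal $1$ in place of $g_0$.
$(I_0)$ holds because $\T\models\varphi$, and at a universal level $(I_j)$ follows from $(I_{j-1})$.

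At an existential level $j$, let $z\in\Sigma^\omega$ collect all tracks of the earlier levels, and put $h:=g_{j-1}$.
This is a finite-state signal of $z$.
We drop the index $j$ from $\alpha,\mu,d,r,m$.
First let $j\le n+1$.

\paragraph{Events.}
Let $R$ contain $(z,d)$ if the direction tracks of $z$, followed by $d$, form a tuple in $W_j$.
Apply Lemma~\ref{lem:select} to $R$, and let $K_j$ be the number of colors.
For $k\in\mathbb N$, set $e^k(t)=1$ iff
\[
t\ge k,\quad h(t)=1,\quad\text{and some $s\le t$ has color at most $k$ and $h=0$ on $[s,t)$.}
\]
The event $e_j$ is $e^r$, and is $0$ as long as $r$ is undefined.

Call an infinite triple $(z,\alpha,\mu)$ \emph{admissible} if $r\ge1$ and $m$ are defined, $e^r$ recurs, and $e^{r-1}$ is $0$ from $m$ on.
In that case $(z,r,\max(r,m))$ is stable:
\begin{itemize}
\item The signal $h$ recurs, so $z$ is in the domain of $R$ by $(I_{j-1})$.
\item If a position $s\ge\max(r,m)$ had color less than $r$, then $e^{r-1}$ would be $1$ at the first $t\ge s$ with $h(t)=1$.
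\item Distinct occurrences of $e^r$ have distinct witnesses $s$. So infinitely many positions have color at most $r$, and hence infinitely many have color $r$. In particular, $r\le K_j$.
\end{itemize}
The \emph{target} of an admissible triple is $\sel(z,r,\max(r,m))$.

\paragraph{Vetoes and Guarantees.}
Consider all admissible triples that agree with the current tracks $z,\alpha,\mu$ on $[0,t]$.
Let $C_t$ be the set of prefixes $w[0,t]$ of their targets $w$.
Define
\[
v_j(t):=\begin{cases}
\low&\text{if $C_t\neq\emptyset$ and $d[0,t]<\min C_t$,}\\
\high&\text{if $C_t\neq\emptyset$ and $d[0,t]>\max C_t$,}\\
\none&\text{otherwise.}
\end{cases}
\]
Set $g_j(t)=1$ iff $e_j(t)=1$, $m\le t$, $v_j=\none$ on $[0,t]$, and $e^{r-1}=0$ on $[m,t]$.
Here $e_j(t)=1$ ensures $1\le r\le t$.

The value of each signal at time $t$ is determined by the tracks in its scope up to time $t$.
It is also MSO-definable.
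For this we use Lemma~\ref{lem:select}(b), and the fact that ``the color of $s$ is at most $r$'' is a finite disjunction over the colors.
By B\"uchi's theorem, the finite inputs that produce a given value form a regular language.
So the three signals are finite-state.

\paragraph{The Tests.}
\textbf{Scope} and \textbf{Ends} are passed by construction.
\textbf{Bottom} is passed because colors are positive.
If $r\ge K_j$, then $e^r(t)=h(t)$ for $t\ge r$, with witness $s=t$.
So \textbf{Top} is passed, provided that the bell is silent before time $K_j$.
In \textbf{Progress} we have $e_j'=e^{r-1}$, so the first three displayed conditions give $g_j(t)=1$ and contradict the fourth.

For \textbf{Neighbors}, let $d'$ be the successor of $d$, both of length $t+1$.
Suppose that $v_j(s)=\low$ and $v_j'(s')=\high$.
The two runs have the same sets $C_0,\ldots,C_t$, and $C_{\max(s,s')}\ne\emptyset$.
Take an admissible triple that agrees with the input up to time $\max(s,s')$, and let $w$ be its target.
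Then $d[0,s]<w[0,s]$ and $w[0,s']<d'[0,s']$.
Hence $d<w[0,t]<d'$, which is impossible.

\paragraph{The Invariant.}
Suppose that $g_j$ recurs.
Then $(z,\alpha,\mu)$ is admissible and $d$ is unvetoed.
Let $w$ be the target, and suppose that $d[0,t]\ne w[0,t]$ for some $t$.
By Lemma~\ref{lem:select}(c), there is a $t'\ge\max(t,r,m)$ such that all words in $C_{t'}$ begin with $w[0,t]$.
This set contains $w[0,t']$, and $d[0,t']$ lies below all its elements or above all of them.
So $d$ is vetoed at time $t'$, a contradiction.
Thus $d=w$, and Lemma~\ref{lem:select}(a) gives $(I_j)$.

\paragraph{The Last Level.}
Now let $j=n+2$, so that $h=g_{n+1}$.
We never veto, and we set $g_{n+2}(t)=1$ iff $q(t)\in F$.
All claims are then true.
Take a Mealy machine with $M$ states that computes both $h$ and $g_{n+2}$ from $z$.
Call a time at which $h$ is $1$ a \emph{tick}.

Every interval with more than $M$ ticks contains a time at which $g_{n+2}$ is $1$.
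Otherwise, the machine is in the same state before two of these ticks $s<t$.
On the input $z[0,s)\,z[s,t)^\omega$, the signal $h$ then recurs and $g_{n+2}$ does not, contrary to $(I_{n+1})$.

Choose $J$ with $2^J\ge M$, and number the ticks $1,2,\ldots$.
Let $e^0$ be constantly $0$.
For $k\ge1$, set $e^k(t)=1$ iff $t\ge k$ and $t$ is a tick whose number is divisible by
\[
\lambda_k:=2^{\max(J+1-k,\,0)}.
\]
Again $e_j:=e^r$.
This signal is finite-state, since it suffices to count ticks modulo $2^J$ and to store $\min(r,J+1)$.

\textbf{Scope}, \textbf{Ends}, \textbf{Neighbors} and \textbf{Bottom} are immediate.
\textbf{Top} is passed if the bell is silent before time $J+1$.
For \textbf{Progress}, let $m\le s<t$ and $e^r(s)=e^r(t)=1$.
\begin{itemize}
\item If $r=1$, then $[s,t]$ contains at least $2^J+1>M$ ticks. So $g_{n+2}$ is $1$ somewhere in it.
\item If $r\ge2$, then the tick numbers in $[s,t]$ include two consecutive multiples of $\lambda_r$. One of them is divisible by $\lambda_{r-1}\in\{\lambda_r,2\lambda_r\}$. As $s\ge r$, the event $e^{r-1}$ occurs at that tick, which lies in $[m,t]$.
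\end{itemize}
In neither case is the pair forbidden.

\paragraph{The Bell.}
Let $B$ be the maximum of $J+1$ and all $K_j$, and set $g_0(t)=1$ iff $t\ge B$.
No other signal is changed.
The bell now meets all the conditions required for \textbf{Top}.
At the first existential level, we checked that test against the constant signal $1$, so it is also passed against $g_0$.
The responder is therefore valid and finite-state.
By Lemma~\ref{lem:plans}, this completes the proof of Theorem~\ref{th:full}.\qed

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix either notion of plan.
Let $\Ad$ have state set $S$ and agents $1,\ldots,k$, where $\omega_i$ is a function of $\omega_{i+1}$.
Put $\tau_{k+1}:=|S|$ and $\tau_i:=2^{\tau_{i+1}}$ for $1\le i\le k$.
Choose $N$ with $2^N>\tau_1\cdots\tau_{k+1}$.

\paragraph{The Systems.}
All our systems have as locations the binary words of length at most $2N$ and a sink.
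They start in the empty word, append the chosen direction, and go to the sink from words of length $2N$.
Only the sink carries $c$, and it carries nothing else.

In $\T_N$, a word $u$ with $N<|u|\le2N$ carries $a$ iff $u(|u|-1)=1$, and $b$ iff $u(|u|-N-1)=1$.
Shorter words are unlabeled.
So
\[
q(t)\in F\quad\text{iff}\quad t\ge2N+2\text{ and }d_1[N,2N)=d_2[0,N),
\]
and $\T_N\models\varphi^*$.
For $w\in\{0,1\}^N$, the system $\T_{N,w}$ has no $b$, and has $a$ exactly on the words of length $2N$ that end in $w$.
So
\[
q(t)\in F\quad\text{iff}\quad t\ge2N+2\text{ and }d_1[N,2N)\ne w,
\]
and $\T_{N,w}\not\models\varphi^*$.
If the product with $\T_N$ has no plan, we are done.
Otherwise let $f$ be a plan for it.
We construct a plan for the product with some $\T_{N,w}$.

\paragraph{The Knowledge Tree.}
Let $P$ be the set of goal-free $f$-compatible paths of $\Ad$ whose last step makes the $N$th move.
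For $p\in P$, let $h_i(p)$ be the observation history of agent $i$, and put $h_{k+1}(p):=p$.
Since $h_{i+1}(p)$ determines $h_i(p)$, these histories form a tree below an added root.
The nodes $h_i(p)$ lie at depth $i$, and the leaves are the paths in $P$.

The \emph{type} of a leaf is its last state.
The type of any other node is the set of types of its children.
There are at most $\tau_i$ types at depth $i\ge1$.
For each node and each type among its children, designate one child of that type.

Define a map $\theta$ on the tree from the top down.
It fixes the root, and sends a child $u'$ of $u$ to the designated child of $\theta(u)$ that has the type of $u'$.
This child exists because, inductively, $u$ and $\theta(u)$ have the same type.
Then $h_i(\theta(p))=\theta(h_i(p))$, the paths $p$ and $\theta(p)$ end in the same state, and
$|\theta(P)|\le\tau_1\cdots\tau_{k+1}<2^N$.
Choose a word $w$ that is not the word $d_2[0,N)$ of any path in $\theta(P)$.

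\paragraph{The Modified Policy.}
For a node $h$ at depth $i\le k$ and $o\in\Omega_i^*$, put $f_i'(h\,o):=f_i(\theta(h)\,o)$.
On all other histories, let $f_i'=f_i$.
An observation history reveals which steps were moves.
Hence a history has at most one prefix that is such a node, and none if it records fewer than $N$ moves.
So $f'$ is well defined, and it agrees with $f$ until the $N$th move has been made.

For $p\in P$ and $u\in S^*$, induction on $|u|$ now shows:
\begin{quote}
$(*)$\quad $p\,u$ is compatible with $f'$ iff $\theta(p)\,u$ is compatible with $f$.
In that case the joint actions, moves and claims after $p$ are the same as those after $\theta(p)$.
\end{quote}

\paragraph{The Policy Is a Plan.}
If $f$ is strong, let it reach the goal of $\Ad$ within $B$ steps.
Every path in $P$ has fewer than $B$ steps, so $f'$ reaches the goal within $2B$ steps by $(*)$.

If $f$ is strong cyclic, consider a goal-free $f'$-compatible path.
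If it has the form $p\,u$ with $p\in P$, extend $\theta(p)\,u$ to a goal under $f$ and transfer the extension by $(*)$.
Otherwise it has fewer than $N$ moves and is compatible with $f$, so take a shortest extension to a goal under $f$.
If this extension has no prefix in $P$, it is compatible with $f'$.
If it has one, cut it there and apply the first case.
Thus $f'$ is a plan of the required kind for $\Ad$.

It remains to check the claims made from goal-free paths.
There are none in the first $N$ moves, since these would be false claims of $f$ on $\T_N$.
Consider a claim of $f'$ after $p\in P$, made when $t$ moves are complete.
By $(*)$, $f$ makes the same claim after $\theta(p)$, with the same $t$ and the same moves from index $N$ on.
That claim is true on $\T_N$.
So $t\ge2N+2$, and $d_1[N,2N)$ equals the word $d_2[0,N)$ of $\theta(p)$, which is not $w$.
The claim of $f'$ is therefore true on $\T_{N,w}$.

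Hence $f'$ is a plan for $\Ad\otimes(\T_{N,w},\A^*)$, although $\T_{N,w}\not\models\varphi^*$.
\end{proof}

\end{document}
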